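# Approximate Minimum Enclosing Balls of $n$ Balls with $s$-Sparse Centers in Randomized Time $\tilde O(ns/\epsilon^{5/26}+\mathrm{poly}(1/\epsilon))$

Claude

*Autonomous unpublished manuscript*

We consider the minimum enclosing ball (MEB) problem for $n$ points or balls in $\mathbb R^d$ whose centers are sparse vectors. Kumar, Mitchell and Yıldırım compute a $(1+\epsilon)$-approximation with $O(1/\epsilon)$ passes over the input. Later methods reduce the worst-case cost on sparse inputs to that of about $\epsilon^{-1/3}$ passes. We reduce it to that of $\tilde O(\epsilon^{-5/26})$ passes, plus an additive term. If the input has size $N$ and each center has fewer than $s$ nonzero coordinates, our randomized real-RAM algorithm takes time $\tilde O(N\epsilon^{-5/26}+s\,\epsilon^{-O(1)})$. A variant takes time $\tilde O(ns\,\epsilon^{-5/26}+\epsilon^{-O(1)})$. Neither bound depends on $d$ or on the pattern of nonzeros. The exponent in the additive term is a large constant, so the gain is for inputs with $n$ at least a fixed power of $1/\epsilon$.

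Key Words and Phrases: Minimum enclosing ball, sparse input, approximation algorithms, accelerated methods, sampling

## 1. INTRODUCTION

The *minimum enclosing ball* problem asks for the smallest Euclidean ball containing $n$ given points or balls in $\mathbb R^d$. Kumar, Mitchell and Yıldırım [20] find a $(1+\epsilon)$-approximation in time $O(\frac{nd}{\epsilon}+\frac{d^2}{\epsilon^{3/2}}(\frac1\epsilon+d)\log\frac1\epsilon)$. The first term pays for $O(1/\epsilon)$ passes over the input, and the second for convex programs on a small subset. When $n$ is large, the passes dominate.

High-dimensional data are often sparse, and a pass then costs the input size $N$, which can be far below $nd$. We prove a time bound of
$$\tilde O\big(N\epsilon^{-5/26}+s\,\epsilon^{-O(1)}\big),$$
where $s$ bounds the number of nonzeros in a center. Like the algorithm of [20], ours repeatedly solves a small convex program and adds a violated constraint to it. The difference is that almost every search for a violated constraint costs much less than a pass. The result is theoretical. We have not optimized the additive term, and the algorithm does not return a core-set of size $O(1/\epsilon)$.

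**Preliminaries.** The input balls have centers $c_i$ and radii $r_i\ge0$. Put
$$F(x)=\max_i(\|x-c_i\|+r_i),\qquad r^*=\min F=F(x^*),$$
$$N=n+\sum_i\mathrm{nnz}(c_i),\qquad s=1+\max_i\mathrm{nnz}(c_i).$$
A $(1+\epsilon)$-*approximation* is an enclosing ball of radius at most $(1+\epsilon)r^*$. Vectors are stored by their nonzero entries. We use the real RAM with square roots, logarithms and random numbers. The notation $\tilde O$ hides powers of $\log(2N/\epsilon)$. *High probability* means probability $1-(2N/\epsilon)^{-c}$, for any fixed $c$.

**Related work.** Core-sets for balls were introduced by Bădoiu, Har-Peled and Indyk [6], and their optimal size is $\lceil1/\epsilon\rceil$ [5]. Panigrahy [23] obtained time $O(nd/\epsilon)$. Saha, Vishwanathan and Zhang [24] reduced the dependence on $\epsilon$ to $\epsilon^{-1/2}$. Sampling gives the following bounds for point sets, up to logarithmic factors:

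- $N+n/\epsilon^2+d/\epsilon$, by Clarkson, Hazan and Woodruff [12];
- $nd+n\sqrt{d/\epsilon}$ for $n\ge d$, by Allen-Zhu, Liao and Yuan [1];
- $N+\sqrt{N\cdot\mathrm{rcs}/\epsilon}$, by Carmon, Jin, Sidford and Tian [10], where rcs is the largest number of nonzeros in a row or column;
- $nd+nd^{2/3}\epsilon^{-1/3}+d/\epsilon$, by Carmon, Jambulapati, Jin and Sidford [9].

The closest work on sparse inputs is by Karmarkar, O'Carroll and Sidford [17; 18]. They solve $\ell_2$-$\ell_1$ matrix games to accuracy $\epsilon'$ with $\tilde O(\epsilon'^{-2/3})$ matrix-vector products, and in time $\tilde O(N\epsilon'^{-2/3}+\epsilon'^{-2})$. That number of products is essentially optimal for deterministic algorithms [19]; see [26] for randomized lower bounds. Because of strong convexity, the MEB problem corresponds to $\epsilon'=\sqrt\epsilon$, hence to the rate $N\epsilon^{-1/3}$. Our algorithm reads individual rows and columns, so these lower bounds do not apply to it. Interior-point methods for tall linear programs have leading terms $N\sqrt d$ [21] or $nd$ [7].

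Suppose, for example, that $s$ is polylogarithmic, $d\ge1/\epsilon$, and some coordinate is nonzero in half of the centers. Then all of these bounds are at least $N\epsilon^{-1/3}$, up to logarithmic factors. For dense point sets with $d>\epsilon^{-11/26}$, the bound of [9] is better than ours.

We use several known ideas:

- The outer iteration is a contracting proximal method [15], with a term modeled on Hessian-driven damping [2].
- Acceleration with an entropy term, and tracking linear functions over dyadic time intervals, appear in [9].
- Column sampling is from [12]. The use of a sample to keep violated constraints rare goes back to Clarkson [11].
- Lemma 6 constructs a variant of Lewis weights [14].
- Lemma 7 combines a determinant argument, as for barycentric spanners [4], with the search for sparse vectors by one convex program per row [25].
- Lemma 8 uses precision sampling [3].

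The main new component is a dictionary of directions along which few constraints change much. It is built from a sample, and it lets us track moves that involve many frequently used coordinates.

**Outline of paper.** Section 2 reduces the problem to sparse linear inequalities. Section 3 gives the algorithm and states the theorems. Section 4 contains the analysis, and Section 5 lists open problems.

## 2. LINEAR FORMULATION

Fix an accuracy $\eta\in(0,1/8]$. We write poly for any quantity bounded by a fixed power of $\log(2N)/\eta$. In statements about $\eta$, it takes the place of $\epsilon$ in $\tilde O$ and in "high probability".

A *system* has variables $\xi=(x,q,t)\in\mathbb R^d\times\mathbb R^G\times\mathbb R$, where $G=O(\log(1/\eta))$. It has $n$ *rows*, with *slacks*
$$\sigma_i(\xi)=\langle a_i,\xi\rangle+a_{i0}.$$
Each $a_i$ has $O(s)$ nonzeros, with $O(N)$ in total. The coefficient of $t$ is 1, the $x$-part of $a_i$ has norm $O(1)$, and $\|a_i\|,|a_{i0}|\le\mathrm{poly}$. The domain is
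$$\mathcal K=\{\xi:\ \|x\|\le2,\quad \|x-o_g\|^2\le q_g\le10\ \ (1\le g\le G),\quad |t|\le20\delta_*\}.$$
Here the $o_g$ are given vectors of norm at most 1 with $O(s)$ nonzeros, and $\delta_*\in[1,\mathrm{poly}]$ bounds every $|\sigma_i(\xi)-t|$ on $\mathcal K$.

A point of $\mathcal K$ is *feasible* if all its slacks are nonnegative. For $1\le R\le\mathrm{poly}$, the system is *$R$-regular* if there are a point $\xi^*$, with $x$-part $x^*$, and a known $r_0\in[1/\mathrm{poly},1]$ such that:

**(P1)** every point within distance $r_0$ of $\xi^*$ lies in $\mathcal K$, has $t\le0$, and has all slacks at least $r_0$;

**(P2)** every feasible point with $t\ge\eta$ has $\|x-x^*\|\le Rt$.

To put the MEB problem in this form, subtract the sparsest center from all centers. This at most doubles the number of nonzeros in each. The origin now lies in the optimal ball, so $r^*\le F(0)\le2r^*$. Discarding the trivial case $F(0)=0$, scale so that $F(0)=1$. Then $1/2\le r^*\le1$ and $\|c_i\|,\|x^*\|\le1$.

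LEMMA 1. *Let $\rho\le1$ satisfy $\rho-2\eta\le r^*\le\rho-\eta$. In $\tilde O(N)$ time one can construct a $\sqrt{12/\eta}$-regular system in which every feasible point has $F(x)\le\rho+\max\{t,0\}$.*

PROOF. Put $\rho_i=\rho-r_i$, so that $\|x^*-c_i\|+\eta\le\rho_i\le1$. Group the balls by $\lfloor\log_2\rho_i\rfloor$, and let $o_g$ be the sparsest center in group $g$. For $i$ in this group, the triangle inequality through $x^*$ gives $\|c_i-o_g\|\le3\rho_i$. Define
$$\sigma_i(\xi)=t+\frac{\rho_i^2-q_g+2\langle c_i-o_g,x-o_g\rangle-\|c_i-o_g\|^2}{2\rho_i}.$$
The norm and sparsity requirements hold. On $\mathcal K$ we have
$$\sigma_i(\xi)\le t+\frac{\rho_i^2-\|x-c_i\|^2}{2\rho_i},$$
with equality if $q_g=\|x-o_g\|^2$. Feasibility therefore gives $\|x-c_i\|\le\rho_i+\max\{t,0\}$, which is the bound on $F$.

Let $\xi^*$ have $x=x^*$, $q_g=\|x^*-o_g\|^2+\eta^2/4$ and $t=-\eta/8$. Its slacks are at least $\eta/2-\eta/8-\eta/8$. Thus (P1) holds with $r_0$ a small constant times $\eta^2$.

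Each function $(\|x-c_i\|+r_i)^2-\|x\|^2$ is convex, so $F(x)^2\ge(r^*)^2+\|x-x^*\|^2$. A feasible point with $t\ge\eta$ has $F(x)\le r^*+3t$ and $F(x)\le3$. Hence $\|x-x^*\|^2\le12t\le12t^2/\eta$, which is (P2). □

## 3. THE ALGORITHM

Algorithm 1 finds a feasible point with $t\le\eta$ in an $R$-regular system. Its main parameters are
$$K=\lceil R^{5/13}\rceil,\qquad\tau=1-2^{-1/K},\qquad\lambda=K^{1/5},\qquad D=K^2\lambda.$$
Since $1/(2K)\le\tau\le1/K$, they satisfy
$$\tau^3R^2\le D,\qquad D\tau^2\le\lambda,\qquad D\lambda^4\tau^2\le K.\tag{1}$$
Let $\Lambda$ be a sufficiently large constant times $\log(2N/\eta)$. Choose $\gamma,\beta,\zeta$ in this order, each a sufficiently small quantity of the form $1/\mathrm{poly}$. Put $T=\lceil2\beta^{-1}\ln(1/\gamma)\rceil$.

Let $\mu$ be the distribution on rows proportional to $\mathrm{nnz}(a_i)$. A set of rows of $\mu$-weight $\alpha$ can be evaluated at a given point in time $\tilde O(\alpha N)$. The algorithm draws a multiset $H$ of poly independent rows from $\mu$, whose size is chosen last. We write $\mathbb E_H$ and $\mathbb E_\mu$ for averages over the row index, and set
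$$\mathcal C=\{z\in\mathcal K:\ t(z)\le0,\ \ \sigma_i(z)\ge0\text{ for }i\in H\}.$$

The algorithm runs in *phases* of $K$ *steps*. In a phase with scale $\delta$, write
$$\delta_k=(1-\tau)^k\delta,\qquad\sigma_i^k=\sigma_i(\xi_k),\qquad X_k(z)=(1-\tau)\xi_k+\tau z.$$
Let $B\le\mathrm{poly}$ bound the diameter of $\mathcal K$, and define
$$\|(x,q,t)\|_\delta^2=\frac{\|x\|^2}{R^2\delta^2}+\frac{\|q\|^2+t^2}{B^2},\qquad\pi_i(z)=1+\frac{\sigma_i(z)}{\sigma_i^0},$$
$$\mathrm{KL}(z,z')=\mathbb E_H\Big[\pi_i(z)\ln\frac{\pi_i(z)}{\pi_i(z')}-\pi_i(z)+\pi_i(z')\Big].$$
With $\omega(y)=y-1-\ln y$, the objective of step $k$ is the nonnegative convex function
$$Q_k(z)=\frac12\|z-z_k\|_\delta^2+\frac{\mathrm{KL}(z,z_k)}{\Lambda^2}+\frac1\tau\,\mathbb E_H\,\omega\Big(\frac{\sigma_i(X_k(z))}{\sigma_i^k}\Big).$$
For a set $W$ of rows, the deterministic routine Solve$(W)$ returns a point of
$$\mathcal C_W=\{z\in\mathcal C:\ \sigma_i(X_k(z))\ge\delta_{k+1}+3\gamma\text{ for }i\in W\}$$
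that minimizes $Q_k$ on this set to within $\gamma^3$. We call its outputs *targets*.

---

**Algorithm 1** Returns a feasible point with $t\le\eta$

```
 1: draw H;  δ ← δ*;  ξ_0 ← (0, (10,…,10), 20δ*)
 2: while 20δ > η do
 3:    z_0 ← ξ_0
 4:    for k = 0,…,K−1 do
 5:       W ← ∅;  p_0 ← ξ_k;  z ← Solve(W)
 6:       for j = 0,…,T−1 do
 7:          while some row i has σ_i((1−β)p_j + βX_k(z)) < δ_{k+1} + γ do
 8:             add the least such i to W;  z ← Solve(W)
 9:          p_{j+1} ← (1−β)p_j + βX_k(z);  z^(j) ← z
10:       z_{k+1} ← average of the z^(j), with weights ∝ (1−β)^(T−j)
11:       ξ_{k+1} ← X_k(z_{k+1})
12:    ξ_0 ← ξ_K;  δ ← δ/2
13: return ξ_0
```

---

The point $p_j$ moves slowly toward $X_k(z)$. Whenever a row blocks it, that row joins $W$ and the target changes. The objective $Q_k$ keeps the targets of one step close together, so the path of $p_j$ is nearly a line segment. One pass gives all slacks along the segment. A data structure estimates the deviations from it, and line 7 then has to examine only a few rows.

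We prove two theorems.

THEOREM 1. *There is an absolute constant $C$ such that, for $n$ balls in $\mathbb R^d$ and $\epsilon\in(0,1)$, a $(1+\epsilon)$-approximation to their MEB can be computed with high probability in time*$$\tilde O\big(N\epsilon^{-5/26}+s\,\epsilon^{-C}\big).$$
*It can also be computed with high probability in time $\tilde O(ns\,\epsilon^{-5/26}+\epsilon^{-O(1)})$.*

THEOREM 2. *On an $R$-regular system, Algorithm 1 can be implemented so that, with probability at least $1/2$, it returns a feasible point with $t\le\eta$ within time $\tilde O(NR^{5/13}+s\,\eta^{-O(1)})$.*

## 4. ANALYSIS OF THE ALGORITHM

We first assume that line 7 is answered exactly. The run is then determined by $H$, and we call it the *ideal run*. It has at most $\Lambda$ phases, and $\delta_k\ge\eta/40$ throughout. The first lemma shows that the steps are well defined and accurate enough.

LEMMA 2. *The ideal run has the following properties.*

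(a) *We have $\xi_k\in\mathcal K$, $t(\xi_k)\le20\delta_k$, and $\sigma_i^k\ge\delta_k$ for all $i$. For $i\in H$, also $\sigma_i^0\ge16\delta$ and $\sigma_i^{k+1}\ge(1-\tau)\sigma_i^k$.*

(b) *In every step $|W|\le\mathrm{poly}$, with a bound independent of $|H|$. Each call of Solve takes time $s\cdot\mathrm{poly}$.*

(c) *We have $\langle\nabla Q_k(z_{k+1}),\xi^*-z_{k+1}\rangle\ge-\tau$. Every target $z$ of step $k$ has $Q_k(z)\le b_k$, where $b_k:=Q_k(z_{k+1})+\tau$.*

PROOF. Part (a) holds at the initial point. Assume it for $\xi_k$. On $\mathcal C$, the values and first two derivatives of $Q_k$ are bounded by poly, and $Q_k$ is $(1/\mathrm{poly})$-strongly convex. These bounds do not depend on $\gamma$ or $|H|$. For $\gamma\le\tau r_0/3$, (P1) shows that every $\mathcal C_W$ contains the ball of radius $r_0$ about $\xi^*$.

In Solve we may restrict $x$ to the span of the $o_g$ and the $x$-parts of $z_k$ and of the rows in $H\cup W$. Indeed, projecting onto this span preserves the constraints and does not increase $Q_k$. The span has dimension poly, and its generators have $s\cdot\mathrm{poly}$ nonzeros, because the whole run uses only poly rows. The ellipsoid method minimizes a bounded convex function over a convex body with given inner and outer radii. It returns a point of the body in time polynomial in the dimension and in the logarithms of the radius ratio and the relative accuracy [8, Section 2.2]. This gives the time bound in (b).

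Every $p_j$ has all slacks at least $\delta_{k+1}+\gamma$. So a row $i$ added in line 8 has $\sigma_i(X_k(z))<\delta_{k+1}+\gamma$, and $z$ violates its constraint by $2\gamma$. By strong convexity, $z$ is within $\gamma^{3/2}\cdot\mathrm{poly}$ of the exact minimizer on $\mathcal C_W$. That minimizer therefore violates the constraint by at least $\gamma$. Adding $i$ moves the minimizer by at least $\gamma/\mathrm{poly}$ and raises the minimum by at least $\gamma^2/\mathrm{poly}$. The minimum never exceeds $Q_k(\xi^*)$, which proves (b).

We have $p_T=(1-\beta)^T\xi_k+(1-(1-\beta)^T)\xi_{k+1}$ and $(1-\beta)^T\le\gamma^2$. Hence $\sigma_i^{k+1}\ge\delta_{k+1}$ for all $i$. The rest of (a) follows from $z_{k+1}\in\mathcal C$ and $\delta_K=\delta/2$.

For (c), let $Q^*$ be the minimum of $Q_k$ on $\mathcal C_{\{1,\dots,n\}}$. Every target has value at most $Q^*+\gamma^3$, and by convexity so does $z_{k+1}$. Put $\vartheta=3\gamma/(\tau r_0)$. The point $z'=(1-\vartheta)z_{k+1}+\vartheta\xi^*$ lies in $\mathcal C_{\{1,\dots,n\}}$, so
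$$Q_k(z_{k+1})-\gamma^3\le Q^*\le Q_k(z')\le Q_k(z_{k+1})+\vartheta\langle\nabla Q_k(z_{k+1}),\xi^*-z_{k+1}\rangle+\vartheta^2\,\mathrm{poly}.$$
For small $\gamma$ this gives both claims. □

By (a), the returned point is feasible and has $t\le\eta$. The next lemma bounds the total movement in a phase.

LEMMA 3. *In every phase, $\sum_kb_k=O(\Lambda)$, and $\mathbb E_H\pi_i(z_k)=O(\Lambda^3)$ for every $k$.*

PROOF. Define
$$\Phi_k=\Lambda+\mathbb E_H\Big[\frac{\sigma_i(\xi^*)}{\sigma_i^k}+\ln\sigma_i^k\Big],\qquad\Psi_k=\Phi_k+\frac12\|\xi^*-z_k\|_\delta^2+\frac{\mathrm{KL}(\xi^*,z_k)}{\Lambda^2}.$$
Since $|\ln\sigma_i^k|\le\Lambda$, we have $\Phi_k\ge\mathbb E_H[\sigma_i(\xi^*)/\sigma_i^k]\ge0$.

We expand the inner product in Lemma 2(c). The first two terms of $Q_k$ form a Bregman divergence $\mathcal D(z,z_k)$. By the three-point identity, they contribute
$$\mathcal D(\xi^*,z_k)-\mathcal D(\xi^*,z_{k+1})-\mathcal D(z_{k+1},z_k).$$
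For the third term, abbreviate $\sigma=\sigma_i^k$, $\sigma'=\sigma_i^{k+1}$, $\sigma^*=\sigma_i(\xi^*)$ and $y=\sigma'/\sigma$. Since $\sigma_i(z_{k+1})=\sigma+(\sigma'-\sigma)/\tau$, row $i$ contributes
$$\Big(\frac1\sigma-\frac1{\sigma'}\Big)\Big(\sigma^*-\sigma-\frac{\sigma'-\sigma}\tau\Big)=\frac{\sigma^*}\sigma-\frac{\sigma^*}{\sigma'}-\ln y-\frac{\omega(y)}\tau-\Big(\frac1\tau-1\Big)\omega(1/y).$$
Dropping the last term and averaging over $H$, we obtain
$$Q_k(z_{k+1})\le\Psi_k-\Psi_{k+1}+\tau.\tag{2}$$

Raising $t(\xi_0)$ to $20\delta$ preserves feasibility, so (P2) gives $\|\xi^*-z_0\|_\delta^2\le401$. Also $\pi_i(z_0)=2$ and $\ln\pi_i(\xi^*)\le\Lambda$, whence $\mathrm{KL}(\xi^*,z_0)\le\Lambda(1+\Phi_0)+2$. By (2), for all $k\le K$,
$$\Phi_k\le\Psi_k\le\Psi_0+1\le(1+1/\Lambda)\Phi_0+O(1).$$
The value $\Phi_K$ is the $\Phi_0$ of the next phase. Initially $\Phi_0=O(\Lambda)$, and there are at most $\Lambda$ phases. Hence $\Psi_k=O(\Lambda)$ throughout, and summing (2) proves the first claim.

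For positive $y,y'$ we have $y\ln(y/y')-y+y'\ge y'/2-y\ln2$. Therefore
$$\mathbb E_H\pi_i(z_k)\le2\,\mathrm{KL}(\xi^*,z_k)+2\,\mathbb E_H\pi_i(\xi^*)=O(\Lambda^3).\qquad\square$$

We now describe the differences between targets. The Huber function is
$$\mathrm{hub}(y)=\max_{|c|\le1}(cy-c^2/2).$$
It is even and convex, and it equals $y^2/2$ for $|y|\le1$ and $|y|-1/2$ otherwise. In step $k$, write $\pi_i=\pi_i(z_k)$ and $\tilde a_i=a_i/(\tau\pi_i\sigma_i^0)$ for $i\in H$. Let $\mathcal S_k$ be the symmetric convex set of all $h$ with
$$\|h\|_\delta^2\le\tau^3,\qquad\mathbb E_H\big[\pi_i\,\mathrm{hub}\langle\tilde a_i,h\rangle\big]\le\tau,\qquad\mathbb E_H\,\mathrm{hub}\Big(\frac{\langle a_i,h\rangle}{\sigma_i^k}\Big)\le\tau^2.\tag{3}$$

LEMMA 4. *Put $\chi_k=4\Lambda^2b_k/\tau$. Any two targets $z,z'$ of step $k$ satisfy $\tau(z-z')\in\chi_k\mathcal S_k$, and $\sum_k\chi_k=\tilde O(K)$ in each phase. Every $h\in\mathcal S_k$ satisfies*
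$$\mathbb E_H\frac{|\langle a_i,h\rangle|}{\sigma_i^0}=\tilde O(\tau^{3/2}),\qquad\mathbb E_H\min\Big\{1,\frac{\langle a_i,h\rangle^2}{(\sigma_i^k)^2}\Big\}\le2\tau^2.\tag{4}$$

PROOF. Comparing derivatives shows that both $\omega(y)$ and $y\ln y-y+1$ are at least $\frac12\mathrm{hub}(y-1)$ for $y>0$. Use $Q_k(z),Q_k(z')\le b_k$, together with evenness and convexity. At $h=\tau(z-z')/2$, the three left sides of (3) are then at most $2\tau^2b_k$, $2\Lambda^2b_k$ and $2\tau b_k$. Each is at most $\chi_k/2$ times the corresponding right side. These functions are convex and vanish at zero, and $\chi_k/2\ge1$. Thus $2h/\chi_k\in\mathcal S_k$. The bound on $\sum_k\chi_k$ follows from Lemma 3.

The first average in (4) equals $\tau\,\mathbb E_H[\pi_i|\langle\tilde a_i,h\rangle|]$. Apply $|y|\le\mathrm{hub}(y)/\sqrt\tau+\sqrt\tau/2$ and Lemma 3. The second bound follows from $\min\{1,y^2\}\le2\,\mathrm{hub}(y)$. □

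The next lemma transfers averages from $H$ to the whole input. It is uniform over vectors, so it applies to vectors computed from $H$.

LEMMA 5. *Fix a function $\psi$ of $m\le\mathrm{poly}$ real arguments, with Lipschitz constant poly on the range in use. Let $\psi_i$ be its value when each argument has the form $\sigma_i(\xi)$ or $\langle a_i,\xi\rangle$, for vectors $\xi$ of norm at most poly. For a suitable $|H|\le\mathrm{poly}$, with probability at least $1-\zeta$ we have $|\mathbb E_H\psi_i-\mathbb E_\mu\psi_i|\le\zeta$ for all choices of these vectors.*

PROOF. Extend $\psi$ to an $L$-Lipschitz function on $\mathbb R^m$. Each argument is $\langle\bar a_i,w_j\rangle$, where $\bar a_i=(a_i,a_{i0})$ and $\|w_j\|\le\mathrm{poly}$. Maurer's contraction inequality [22] states that, for independent random signs $\varepsilon_i,\varepsilon_{ij}$,
$$\mathbb E\sup_w\sum_{i\in H}\varepsilon_i\psi_i\le\sqrt2\,L\ \mathbb E\sup_w\sum_{i\in H}\sum_{j\le m}\varepsilon_{ij}\langle\bar a_i,w_j\rangle.$$
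The right side is at most $\mathrm{poly}\cdot\sqrt{|H|}$. By symmetrization, both $\sup_w\pm(\mathbb E_H\psi_i-\mathbb E_\mu\psi_i)$ have expectation at most $\mathrm{poly}/\sqrt{|H|}$. They are nonnegative, as $w=0$ shows. Markov's inequality finishes the proof. □

We apply Lemma 5 to the functions averaged in (4), (7) and (9), for every phase and step. Their denominators are at least $\eta/40$ for all rows, so they meet the Lipschitz condition. There are $\tilde O(K)$ such functions. Hence, with probability at least $0.9$, the conclusion holds for all of them, and we assume this from now on. In particular, (4) holds for $\mathbb E_\mu$ with an additional error $\zeta\le\tau^2$.

Let $n_c$ be the number of rows that are nonzero in coordinate $c$. We distinguish three kinds of coordinates:

- *heavy*: the coordinates of $(q,t)$, and those of $x$ with $n_c>N/D$;
- *rare*: the coordinates of $x$ with $n_c\le N/(D\lambda^2)$;
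- *medium*: all others.

There are $D'=\tilde O(D)$ heavy coordinates, and $\tilde O(D\lambda^2)$ coordinates that are not rare. For a positive definite matrix $A$, write $\langle h,h'\rangle_A=h^TAh'$ and $\|h\|_A^2=h^TAh$. Define a diagonal matrix $E$ by
$$\|h\|_E^2=\tau^{-3}\big(\|h_{\text{not rare}}\|_\delta^2+\lambda^{-2}\|h_{\text{rare}}\|_\delta^2\big).$$
Every $h\in\mathcal S_k$ has $\|h\|_E\le1$ and $\|h_{\text{rare}}\|_E\le1/\lambda$. Let $\mathcal L$ be the space of vectors that vanish on the heavy coordinates. By (1),
$$\sum_cn_cl_c^2\le\frac ND\,\tau^3R^2\delta^2\|l\|_E^2\le N\delta^2\|l\|_E^2\qquad(l\in\mathcal L).\tag{5}$$
This will make moves in $\mathcal L$ cheap to estimate by sampling columns.

We next choose a complement of $\mathcal L$ along which typical rows change slowly. For weights $w_i\in(0,1]$, $i\in H$, put
$$M=E+\tau^{-1}\,\mathbb E_H[\pi_iw_i\tilde a_i\tilde a_i^T].$$
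Then $E\preceq M\preceq B'E$ for some $B'\le\mathrm{poly}$ independent of the step and the weights. Let $V$ be the $M$-orthogonal complement of $\mathcal L$, and let $\Pi$ be the $M$-orthogonal projection onto $V$. For $i\in H$, set
$$\ell_i=\max\{\langle\tilde a_i,v\rangle^2:\ v\in V,\ \|v\|_M\le1\}.$$

LEMMA 6. *In time $s\cdot\mathrm{poly}$ one can compute weights such that, for every $i\in H$,*
$$w_i\sqrt{\ell_i}\le2\lambda,\qquad\text{and either }w_i=1\text{ or }w_i\sqrt{\ell_i}\ge\lambda/2.\tag{6}$$
*Let $v_1,\dots,v_{D'}$ be an $M$-orthonormal basis of $V$ for these weights. Then*
$$\nu_i:=\frac1{\sigma_i^0}\Big(\sum_j\langle a_i,v_j\rangle^2\Big)^{1/2}\qquad\text{satisfies}\qquad\mathbb E_\mu\nu_i=\tilde O(1).\tag{7}$$

PROOF. Let the columns of $J$ be the heavy unit vectors, so that $V$ is the range of $M^{-1}J$. Put $m_i=\pi_i/(\tau|H|)$ and
$$\Xi(w)=-\ln\det(J^TM^{-1}J)+\lambda^2\sum_{i\in H}m_i/w_i.$$
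Suppose that $y\,\tilde a_i\tilde a_i^T$ is added to $M$ and the result is positive definite. Write $\ell_i'=\tilde a_i^TM^{-1}\tilde a_i\ge\ell_i$. By the Sherman–Morrison formula, the first term of $\Xi$ changes by
$$\ln\frac{1+y\ell_i'}{1+y(\ell_i'-\ell_i)}\le\frac{y\ell_i}{1+y(\ell_i'-\ell_i)}\le y\ell_i,$$
for either sign of $y$.

Start with all weights equal to 1. If $w_i^2\ell_i>4\lambda^2$, halve $w_i$. This changes $\Xi$ by at most $-m_iw_i\ell_i/2+\lambda^2m_i/w_i\le-m_i$. If $w_i<1$ and $w_i^2\ell_i<\lambda^2/4$, double $w_i$. This changes $\Xi$ by at most $m_iw_i\ell_i-\lambda^2m_i/(2w_i)\le-m_i/4$.

We have $m_i\ge1/|H|$, and $\Xi$ can fall by at most $D'\ln B'+\lambda^2\sum_im_i\le\mathrm{poly}$ in total. So (6) is reached after poly changes. Since $M$ is diagonal plus a matrix of rank at most $|H|$, each change takes time $s\cdot\mathrm{poly}$.

Summing $\|v_j\|_M^2=1$ over $j$ gives $\mathbb E_H[\pi_iw_i\ell_i]\le\tau D'$. For $i\in H$ we have $\nu_i=\tau\pi_i\sqrt{\ell_i}$. Use Cauchy–Schwarz on the rows with $w_i=1$, and use $\sqrt{\ell_i}\le2w_i\ell_i/\lambda$ on the others. This gives
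$$\mathbb E_H\nu_i\le\tau\sqrt{\tau D'\,\mathbb E_H\pi_i}+2\tau^2D'/\lambda=\tilde O(1),$$
by Lemma 3 and (1). Lemma 5 applies, because $M\succeq E$ bounds $\|v_j\|$ by poly. □

A vector of $\mathcal S_k$ may still have a large projection onto $V$. We remove the excess with a *dictionary*. This is a matrix $U$ that is empty at the start of a phase and gains columns at the start of each step.

LEMMA 7. *The dictionary can be maintained deterministically, in time $s\cdot\mathrm{poly}$ per step, with the following properties.*

(a) *Every column added in step $k$ lies in $\lambda\mathcal S_k$, and a phase adds $\tilde O(D\lambda^2)$ columns in total.*

(b) *In step $k$ there is a decomposition $h=Uf+v+l$, linear in $h$, with $v\in V$ and $l\in\mathcal L$. For $h\in\mathcal S_k$ it satisfies $\|f\|\le4$, $\|v\|_M\le4$ and $\|l\|_E\le8$. It can be computed in time $s\cdot\mathrm{poly}$ if $h$ has $s\cdot\mathrm{poly}$ nonzeros.*

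PROOF. Define
$$\Gamma(h)=\min_f\ \|\Pi(h-Uf)\|_M^2+\|h-Uf\|_E^2+\|f\|^2.$$
For the minimizing $f$, put $e=h-Uf$, $v=\Pi e$ and $l=e-v$. All of these are linear in $h$, and they are found by low-rank linear algebra.

For each $i\in H$, maximize the linear function $h\mapsto w_i\langle\tilde a_i,v(h)\rangle$ over $\mathcal S_k$, to within additive error 1. As in Lemma 2, this is a convex program in dimension poly. If the point $h$ found has value at least 4, append $u=\lambda h$ to $U$ and start again. In that case (6) gives $\|v(h)\|_M\ge2/\lambda$, so $\Gamma(u)\ge4$ just before $u$ is appended.

To count columns, we compare with a matrix that is fixed for the whole phase. We have
$$\|\Pi h\|_M^2\le\|h_{\text{heavy}}\|_M^2\le B'\|h_{\text{heavy}}\|_E^2.$$
Let $\bar E$ be $E$ with its heavy entries multiplied by $1+B'$. Then
$$4\le\Gamma(u)\le\min_f\big(\|u-Uf\|_{\bar E}^2+\|f\|^2\big)=u^T(\bar E^{-1}+UU^T)^{-1}u.$$
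So each new column multiplies $\det(I+U^T\bar EU)$ by at least 5.

When there are $m$ columns, write $U^T\bar EU=A_1+A_2$, where $A_2$ is the contribution of the rare coordinates. Both matrices are positive semidefinite. The matrix $A_1$ has rank $\tilde O(D\lambda^2)$ and trace at most $m\cdot\mathrm{poly}$. The matrix $A_2$ has trace at most $m$, because $\|u_{\text{rare}}\|_E\le1$ for every column. Hence
$$5^m\le\det(I+A_1)\det(I+A_2)\le(1+m\cdot\mathrm{poly})^{\tilde O(D\lambda^2)}\,2^m,$$
and (a) follows.

When the search stops, $|w_i\langle\tilde a_i,v(h)\rangle|\le5$ for all $i\in H$ and $h\in\mathcal S_k$. Fix such an $h$. The normal equations for $f$ give
$$\Gamma(h)=\langle h,v\rangle_M+\langle h,e\rangle_E=\tau^{-1}\mathbb E_H\big[\pi_iw_i\langle\tilde a_i,v\rangle\langle\tilde a_i,h\rangle\big]+\langle h,v+e\rangle_E.$$
Taking $c=w_i\langle\tilde a_i,v\rangle/5$ in the definition of hub, we get
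$$w_i\langle\tilde a_i,v\rangle\langle\tilde a_i,h\rangle\le5\,\mathrm{hub}\langle\tilde a_i,h\rangle+w_i\langle\tilde a_i,v\rangle^2/10.$$
By (3) and $\|h\|_E\le1$, it follows that $\Gamma(h)\le5+\Gamma(h)/10+2\sqrt{\Gamma(h)}$. Thus $\Gamma(h)\le16$. This bounds $\|f\|$, $\|v\|_M$ and $\|e\|_E$ by 4, and so $\|l\|_E\le8$. □

We can now estimate all changes of slack in time proportional to the size of the move. The tolerance of row $i$ in step $k$ is
$$\bar\sigma_i=\max\{16\delta,\sigma_i^0,\dots,\sigma_i^k\}.$$
It never decreases during a phase.

LEMMA 8. *Fix $\theta\in(0,1)$ with $1/\theta=\tilde O(1)$. There is a randomized data structure with the following behavior along the ideal run. In step $k$, given $h$ with $s\cdot\mathrm{poly}$ nonzeros, it returns a sparse vector $y\in\mathbb R^n$ with*
$$|y_i-\langle a_i,h\rangle|\le\theta\bar\sigma_i\qquad\text{for all }i.$$
*It succeeds with high probability on any poly queries that do not depend on its random choices. Not counting work after a failure, a query with $h\in\alpha\mathcal S_k$ takes expected time $\tilde O(\alpha N)+s\cdot\mathrm{poly}$. Maintenance takes expected time $\tilde O(KN)+s\cdot\mathrm{poly}$ per phase.*

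PROOF. Decompose $h=Uf+v+l$, and redefine $\alpha=\max\{\|f\|,\|v\|_M,\|l\|_E\}$. By Lemma 7 this is at most 8 times the stated $\alpha$. If $\alpha\ge1$, evaluate all rows. Otherwise we may assume $0<\alpha<1$, and we treat the three parts separately.

Let $\kappa$ be a large constant times $\theta^{-2}$. We use the Johnson–Lindenstrauss lemma [16] in the following form: $O(\Lambda)$ Gaussian projections estimate the squared norm of a fixed vector within a factor 2, with high probability.

*The part $v$.* At the start of the step, estimate all $\nu_i$ by evaluating the rows on $O(\Lambda)$ Gaussian combinations of the $v_j$. Sort the estimates. We have $|\langle a_i,v\rangle|\le\alpha\nu_i\sigma_i^0$. Compute this inner product exactly when the estimate of $\nu_i$ exceeds $\theta/(6\alpha)$, and use zero otherwise. The error is at most $\theta\bar\sigma_i/3$. By (7) and Markov's inequality, the rows evaluated have weight $\tilde O(\alpha)$.

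*The part $l$.* Keep each coordinate $c$ of $l$ independently with probability $\min\{1,\kappa l_c^2/\delta^2\}$, and divide it by that probability. Multiply the result by the matrix of rows, using column lists. Each row receives an unbiased estimate of $\langle a_i,l\rangle$ with variance $O(\delta^2/\kappa)$. By (5), the expected work is $\tilde O(\alpha^2N)$.

*The part $Uf$: stored entries.* When column $u_j$ is added, draw $\upsilon_j$ uniformly from $(0,1)$. Using the tolerances at that time, put
$$P_{ij}=\min\{1,\kappa\langle a_i,u_j\rangle^2/\bar\sigma_i^2\},\qquad Y_{ij}=\begin{cases}\langle a_i,u_j\rangle/P_{ij}&\text{if }\upsilon_j\le P_{ij},\\0&\text{otherwise.}\end{cases}$$
For fixed $i$ these variables are independent. Thus $\sum_jY_{ij}f_j$ is an unbiased estimate of $\langle a_i,Uf\rangle$, with variance at most $\bar\sigma_i^2/\kappa$ in this and all later steps of the phase.

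We must find the nonzero $Y_{ij}$ without examining all pairs. They are exactly those with $Z_{ij}^2\ge1$, where
$$Z_{ij}=\langle a_i,u_j\rangle\sqrt{\kappa/\upsilon_j}\,/\bar\sigma_i.$$
Build a balanced binary tree on the columns added in the current step. At each node, store $O(\Lambda)$ Gaussian combinations of the vectors $u_j/\sqrt{\upsilon_j}$ below it. Row $i$ can then estimate $\sum_jZ_{ij}^2$ over any node in time $\tilde O(\mathrm{nnz}(a_i))$.

Starting at the root, row $i$ descends from a node whenever the estimate is at least $1/2$, and it evaluates leaves exactly. This finds every nonzero $Y_{ij}$. Each expanded node has $\sum_j\min\{1,Z_{ij}^2\}\ge1/4$, so the search visits $\tilde O(1+\sum_j\min\{1,Z_{ij}^2\})$ nodes. The expectation of $\min\{1,Z_{ij}^2\}$ is $P_{ij}(1+\ln(1/P_{ij}))$. Since there are only poly columns, the expected number of visits is $\tilde O(1+\sum_jP_{ij})$.

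By (4) and Lemma 7(a), $\mathbb E_\mu P_{ij}=\tilde O(\lambda^2\tau^2)$ for every $j$. The expected work in a phase is therefore
$$\tilde O(KN+N\cdot D\lambda^2\cdot\lambda^2\tau^2)=\tilde O(KN),$$
by (1).

*The part $Uf$: queries.* Put $\hat Y_{ij}=|Y_{ij}|/\sigma_i^0$ and $\hat Y_i=\sum_j\hat Y_{ij}$. Keep each column sorted by $\hat Y_{ij}$, and sort the rows by $\hat Y_i$ once per step. The mean of $\hat Y_{ij}$ is $|\langle a_i,u_j\rangle|/\sigma_i^0$. So by (4), in expectation,
$$\mathbb E_\mu\hat Y_{ij}=\tilde O(\lambda\tau^{3/2}),\qquad\mathbb E_\mu\hat Y_i=\tilde O(\Upsilon),\qquad\text{where }\Upsilon=D\lambda^3\tau^{3/2}.\tag{8}$$
For the rows with $\hat Y_i>\Upsilon/\alpha$, compute $\langle a_i,Uf\rangle$ exactly. Their expected weight is $\tilde O(\alpha)$.

For the other rows, keep the term $Y_{ij}f_j$ with probability $\min\{1,\kappa\hat Y_{ij}f_j^2\Upsilon/\alpha\}$, and divide it by that probability. We use one fresh uniform threshold per column, so the kept entries form a prefix of each sorted column. Conditionally on $Y$, the result is unbiased, with variance at most
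$$(\sigma_i^0)^2\,\frac{\alpha\hat Y_i}{\kappa\Upsilon}\le\frac{\bar\sigma_i^2}{\kappa}.$$
By (8) and (1), the expected number of entries scanned is
$$\tilde O\Big(\frac\Upsilon\alpha\,\|f\|^2\,N\lambda\tau^{3/2}\Big)=\tilde O(\alpha N\cdot D\lambda^4\tau^3)=\tilde O(\alpha N).$$

By Chebyshev's inequality, the combined estimate of $\langle a_i,l+Uf\rangle$ has error at most $2\theta\bar\sigma_i/3$ with probability at least $3/4$, for each fixed $i$. Run $O(\Lambda)$ independent copies, including the stored entries, and take coordinatewise medians. Only rows touched by some copy need to be processed. Adding the estimate for $v$ completes the proof. □

It remains to use this data structure in line 7.

PROOF OF THEOREM 2. Fix a step. Let $\hat z$ be its first target, and put $\varphi_j=1-(1-\beta)^j$. Write
$$p_j=\xi_k+\varphi_j(X_k(\hat z)-\xi_k)+h_j.$$
Then $h_0=0$ and $h_{j+1}=(1-\beta)h_j+\beta\tau(z^{(j)}-\hat z)$. By Lemma 4, $h_j\in\chi_k\mathcal S_k$ and $h_{j+1}-h_j\in2\beta\chi_k\mathcal S_k$. Two passes give all slacks at $\xi_k$ and at $X_k(\hat z)$.

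Whenever a dyadic interval $(j',j]$ of indices is completed, apply Lemma 8 to $h_j-h_{j'}$, with $\theta=1/(16(1+\log_2T))$. Any prefix $(0,j]$ is a disjoint union of at most $1+\log_2T$ dyadic intervals. Summing their answers gives estimates $\hat\sigma_i$ with
$$|\hat\sigma_i-\sigma_i(p_j)|\le\bar\sigma_i/16.$$
Each answer enters the running sum at most once and leaves it at most once. The intervals of any one length together have expected cost $\tilde O(\beta T\chi_kN)+s\cdot\mathrm{poly}$, and $\beta T=\tilde O(1)$.

Call row $i$ *suspect* if $\hat\sigma_i\le\bar\sigma_i/4$. While its entry in the running sum is unchanged, this is a linear inequality in $\varphi_j$. Storing the resulting thresholds in balanced search trees, we can update a row in $\tilde O(1)$ time and list the suspects in $\tilde O(1)$ time each.

A row that is not suspect has $\sigma_i(p_j)\ge3\bar\sigma_i/16\ge3\delta$. For small $\beta$, its slack at the trial point of line 7 is at least $2\delta$. So line 7 can be answered by evaluating only the suspects.

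There are few suspects. For $i\in H$, Lemma 2(a) and the definition of $\mathcal C$ give $\sigma_i(p_j)\ge(1-\tau)\sigma_i^k\ge\bar\sigma_i/2$. Hence
$$\psi_i=\max\{0,\ \bar\sigma_i/2-\sigma_i(p_j)\}\tag{9}$$
vanishes on $H$, and Lemma 5 gives $\mathbb E_\mu\psi_i\le\zeta$. A suspect has $\psi_i\ge3\bar\sigma_i/16\ge3\delta$, so the suspects have weight at most $\zeta/(3\delta)$. Line 7 is tested $T+|W|$ times in a step, and this bound was fixed before $\zeta$. For small $\zeta$, all these tests together take time $\tilde O(N)+s\cdot\mathrm{poly}$.

Line 8 selects the least violated index. Thus, until an estimate fails, the implementation follows the ideal run. The dictionaries and queries of that run depend only on $H$, so Lemma 8 applies. Summing over steps and phases with Lemma 4, the expected work before any failure is $\tilde O(KN)+s\cdot\mathrm{poly}$.

Three events can go wrong: $H$ is a bad sample, an estimate fails, or the work exceeds ten times this bound. Each has probability at most $0.1$. Otherwise Lemma 2(a) gives the required point in the stated time. □

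PROOF OF THEOREM 1. Normalize as in Section 2. Maintain an interval $[r^-,r^+]$ containing $r^*$, initially $[1/2,1]$, and a center $x$ with $F(x)\le r^+$.

Put $\eta=(r^+-r^-)/4$ and $\rho=r^-+2\eta$. Build the system of Lemma 1 and run Algorithm 1 independently $O(\log(2N/\epsilon))$ times. Abandon a run if its construction or a subroutine fails, or if it exceeds the time bound of Theorem 2. Evaluate $F$ at each returned center.

If some center has $F(x)\le\rho+\eta$, keep it and set $r^+=\rho+\eta$. Otherwise set $r^-=\rho-\eta$. The second update is correct with high probability. Indeed, if $r^*\le\rho-\eta$, then Lemma 1 applies and each run succeeds with probability at least $1/2$.

Each round shrinks the interval by a factor $3/4$. Stop when its length is at most $\epsilon/2$, so that $F(x)\le(1+\epsilon)r^*$. Throughout, $\eta\ge\epsilon/8$ and $R^{5/13}=O(\epsilon^{-5/26})$. This proves the first bound.

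If $n\ge\epsilon^{-C}$, the second bound follows from the first. Otherwise, use the sparse embedding of Clarkson and Woodruff [13]. It maps the centers to dimension $(n/\epsilon)^{O(1)}$ in time $O(N)+(n/\epsilon)^{O(1)}$. With probability at least $2/3$, it preserves all norms in their span within a factor $1\pm\epsilon/10$.

Solve the embedded instance to accuracy $\epsilon/10$ by [20], in time $\epsilon^{-O(1)}$. Project the resulting center onto the span of the embedded centers, which increases no distance to them. Express it as a linear combination of the embedded centers, and form the same combination of the original centers in time $\tilde O(N)$. When the embedding succeeds, this is the center of a $(1+\epsilon)$-approximation. Repeat $O(\log(2N/\epsilon))$ times and keep the best center. □

**Remark 1:** Theorem 2 also applies to hard-margin classification. Given vectors $\phi_i$ of norm at most 1, take $G=0$ and $\sigma_i=t+\langle\phi_i,x\rangle-\rho$. Condition (P2) holds with $R=4/\eta$, and (P1) holds whenever $\max_{\|x\|\le2}\min_i\langle\phi_i,x\rangle\ge\rho+\eta$. The same search on $\rho$ finds, with high probability, a separator whose margin is within $\epsilon$ of the optimum in time $\tilde O(N\epsilon^{-5/13}+s\,\epsilon^{-O(1)})$. The leading term in [18] is $N\epsilon^{-2/3}$, although the additive term there is much smaller.

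**Remark 2:** The exponent comes from the three conditions in (1). With $\lambda=1$ they allow only $D=K^2$ heavy coordinates, which gives the exponent $1/5$. The dictionary raises this to $D=K^{11/5}$.

## 5. OPEN PROBLEMS

(1) Can a $(1+\epsilon)$-approximation be computed in time $\tilde O(N+\epsilon^{-O(1)})$? A first step would be to improve Lemma 7. Its search for a vector of $\mathcal S_k$ with large $\Gamma$ loses a factor $\lambda^2$. Without this loss, the same accounting suggests $D=K^3$ and the exponent $1/6$.

(2) Can a leading term below $N\epsilon^{-1/3}$ be combined with an additive term of small degree, with a deterministic algorithm, or with the output of a core-set of size $O(1/\epsilon)$?
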